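# Quantum Overlapping Multi-Bandit Identification: Tight Query Complexity of ε-Best Arms for Every Group Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the overlapping multi-bandit problem, a good arm must be selected from each of several intersecting groups. With ordinary arm pulls, the group structure changes the worst-case cost of finding ε-best arms by at most a logarithmic factor. We show that with quantum access to the arms its effect is polynomial, and we determine that effect for every structure. For any family of groups, each with at least two arms, and any $\epsilon\le 1/24$, the worst-case number of queries needed to find an ε-best arm in all groups with probability $2/3$ is $\Theta(\Lambda/\epsilon)$. Here $\Lambda$ is the largest spectral radius among certain explicit graphs defined by the groups and $\lceil1/\epsilon\rceil$, and the implied constants are universal. The main step shows that the bounded-error quantum query complexity of any collection of overlapping ORs equals its spectral sensitivity up to a constant factor. We evaluate $\Lambda$ for matroids, which include top-$k$ ranking and disjoint groups, and for nested groups. Only oracle queries are counted.

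## I. Introduction

Bandit algorithms search for good options whose values can only be learned through noisy trials. When a trial is a run of a randomized simulation, a quantum computer can perform trials in superposition. An ε-best arm among $n$ can then be found with roughly $\sqrt n/\epsilon$ runs instead of $n/\epsilon^2$ [2].

Often several answers are wanted at once, such as the best design for each material and for each price cap. Scarlett, Bogunovic, and Cevher [1] formalized this as the *overlapping multi-bandit* problem. In their bounds, the groups enter only through the gaps of the arms. Similarly, for ε-best arms, every group structure costs between order $n/\epsilon^2$ and order $n\log n/\epsilon^2$ classical pulls.¹ The reason is that each arm must be inspected, and one inspection serves all of its groups.

A quantum algorithm does not have to inspect the arms one at a time. The question of how much work overlapping groups can share therefore has an answer that depends strongly on the groups. This paper gives that answer for every family of groups.

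¹ Uniform sampling gives the upper bound. For the lower bound, start from equal means and fix a group containing arm $j$. Lower $\mu_j$ by $2\epsilon$ if $j$ is recommended there with probability above $1/2$, and raise it otherwise. A change of measure then forces $\Omega(\epsilon^{-2})$ pulls of each arm.

### A. Related Work

Classical multi-bandits with disjoint groups were studied in [3], and the overlapping version in [1]. The noiseless comparison analogue is the set maxima problem [4]. Nested groups are closely related to skyline identification [5].

Wang, You, Li, and Childs [2] gave gap-dependent quantum bounds for one group that are tight up to logarithmic factors; see also [6] on minimum finding from estimators. We claim nothing new for a single group. For several answers, Dürr, Heiligman, Høyer, and Mhalla [7] find the $k$ smallest exact values of distinct types with $O(\sqrt{nk})$ queries, and apply this to spanning trees. Gao, Ji, and Wang [8] obtain $\widetilde O(\sqrt{nk})$ for $k$-minimum finding from approximate values. Lee and Santha [9] treat semigroup products, including minimum-weight matroid bases, using a backward analysis in terms of the rank. Bounds of the form $\sqrt{nk}$ can be polynomially loose for a given structure, and we are not aware of an earlier characterization covering all structures.

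Our proofs build on the following ideas.

- The lower bound uses the adversary method [10]. Its single-bit form is the spectral sensitivity studied in [11]. The general adversary bound is tight for all functions [12], but it is a semidefinite program over all pairs of inputs. The single-bit form is in general only a lower bound.
- Turning weighted decision trees into quantum algorithms is due to [13]–[15]. We extend this to bandit oracles, using the catalyst construction of [16], [17] and a standard factorization of divided differences [18].
- Our sampling analysis is a weighted form of the sampling lemma of [19]–[21], in the spirit of one-inclusion prediction [22].

### B. Contributions

Let $Q(\mathcal G,\epsilon)$ be the worst-case number of queries needed to find ε-best arms in all groups with probability $2/3$. Theorems 1 and 3 show that for every family $\mathcal G$ of groups of size at least two, and every $\epsilon\le1/24$,

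$$Q(\mathcal G,\epsilon)=\Theta\big(\Lambda_{\lceil 1/\epsilon\rceil}(\mathcal G)/\epsilon\big),\tag{1}$$

with universal constants and no logarithmic factors. The quantity $\Lambda_L$, defined in (3), lies between $\sqrt n$ and $n$.

The main new idea is to weight each test by a Perron vector of a sensitivity graph, evaluated at the previous random sample. The same idea determines the quantum query complexity of every collection of ORs (Corollary 1). We also give upper bounds for high confidence and for exact identification (Corollary 2), and we evaluate (1) for matroids and nested groups (Section VI).

## II. Problem Setup

There are $n$ arms with means $\mu_j\in[0,1]$ and a known family $\mathcal G$ of subsets of $[n]=\{1,\dots,n\}$. As in [1], each arm belongs to some group and each group has at least two arms.

Arm $j$ is an unknown unitary $U_j$ on a register of known finite dimension, whose first qubit holds a binary reward. Writing $P$ for the projector onto reward 1, we have $\mu_j=\|PU_j|0\rangle\|^2$. A *query* applies

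$$\mathcal U=\sum_{j}|j\rangle\langle j|\otimes U_j$$

or its inverse, possibly controlled. All other operations are free. An arm $j\in G$ is *ε-best* in $G$ if $\mu_j\ge\max_{i\in G}\mu_i-\epsilon$. We let $Q(\mathcal G,\epsilon)$ be the least $T$ such that some $T$-query algorithm, on every oracle, outputs ε-best arms for all groups simultaneously with probability at least $2/3$.

We write $S+j$ and $S-j$ for adding and removing an element. For a family $\mathcal F$ of subsets of $[n]$ and a set $S\subseteq[n]$, define

$$\mathrm{Live}(S)=\bigcup_{F\in\mathcal F:\,F\cap S=\emptyset}F,\qquad \mathrm{Ess}(S)=\{j\in S: j\in\mathrm{Live}(S-j)\}.\tag{2}$$

The *sensitivity graph* $\Gamma(\mathcal F)$ has the subsets of $[n]$ as vertices, and joins $S$ to $S+j$ whenever $j\in\mathrm{Live}(S)$. Thus an edge is the addition of one arm that hits a previously unhit member of $\mathcal F$. Let $\rho(\mathcal F)$ be the largest eigenvalue of its adjacency matrix.

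Given *levels* $h:[n]\to[L]$, the *trace* $G^h$ is the set of arms of $G$ whose level is highest in $G$. With $\mathcal G^h=\{G^h:G\in\mathcal G\}$, our complexity measure is

$$\Lambda_L=\Lambda_L(\mathcal G)=\max_{h:[n]\to[L]}\rho(\mathcal G^h).\tag{3}$$

### A. Auxiliary Results

**Lemma 1.** (Basic properties)

(a) $\rho(\mathcal F)\le\rho(\mathcal F\cup\mathcal F')\le\rho(\mathcal F)+\rho(\mathcal F')$.

(b) *For any positive $w_1,\dots,w_n$, we have* $\rho(\mathcal F)\le\sum_j w_j+\max_S\sum_{j\in\mathrm{Ess}(S)}1/w_j$.

(c) *$\Lambda_L$ is nondecreasing in $L$, and $\sqrt n\le\Lambda_L\le n$. For $L\ge2$, we have $\Lambda_{L'}\le\lceil L'/(L-1)\rceil\Lambda_L$.*

*Proof.* Part (a) holds because $\Gamma(\mathcal F\cup\mathcal F')$ is the union of the two graphs.

For (b), any positive function $\psi$ gives $\rho\le\max_S\sum_{S'\sim S}\psi(S')/\psi(S)$. Take $\psi(S)=\prod_{j\in S}w_j$.

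In (c), monotonicity is immediate and all degrees are at most $n$. For constant $h$, the empty set is the center of a star with $n$ leaves, so $\Lambda_L\ge\sqrt n$. For the last claim, split $[L']$ into blocks of at most $L-1$ consecutive levels. Given a block, renumber its levels as $2,3,\dots$ and move all other arms to level 1. Every group whose top level lay in the block keeps its trace. Now sum over the blocks using (a). □

The next lemma is the usual adversary argument, and is proved in Appendix A.

**Lemma 2.** (Adversary bound) *Let $\mathcal F$ be a family of subsets of $A\subseteq[n]$. Let $(\mathcal U_S)_{S\subseteq A}$ be oracles such that $\mathcal U_S$ and $\mathcal U_{S+j}$ differ only in $U_j$, and by at most $\beta$ in operator norm. An algorithm that determines, for every $S$ and with probability at least $2/3$, which members of $\mathcal F$ meet $S$ makes at least $\rho(\mathcal F)/(18\beta)$ queries.*

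We describe our algorithms in an idealized classical model. Fix an infinitely differentiable $\alpha:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. A *test* $(j,t,\eta,w)$, with $\eta\ne0$ and $w>0$, returns an independent bit $Z$ with

$$\mathbb P[Z=1]=\sin^2\alpha\Big(\frac{\mu_j-t}{\eta}\Big),\qquad\text{at cost}\quad\frac1{|\eta|}\Big(w+\frac Zw\Big).\tag{4}$$

The weight $w$ affects only the cost. For $\eta>0$, the outcome is informative with certainty:

$$Z=1\implies\mu_j>t,\qquad Z=0\implies\mu_j<t+\eta.\tag{5}$$

For $\eta<0$, both inequalities are reversed. A *testing procedure* is a finite decision tree whose internal nodes are tests or coin tosses.

**Lemma 3.** (Quantum simulation) *Suppose that a testing procedure has expected total cost at most $C\ge1$ for every $\mu\in[0,1]^n$. Then there is an $O(C)$-query quantum algorithm whose output, on every oracle, is within total variation distance $1/100$ of the procedure's output.*

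The proof is in Appendix B. The constant does not depend on the number of tests, which is why no union bound over arms appears in (1).

## III. Lower Bound

**Theorem 1.** (Lower bound) *There is a universal constant $c>0$ such that, for every $\mathcal G$ and every $\epsilon\le1/24$,*

$$Q(\mathcal G,\epsilon)\ge c\,\Lambda_{\lceil1/\epsilon\rceil}/\epsilon.$$

*Proof.* Let $L=\lfloor1/(12\epsilon)\rfloor\ge2$. Since $\lceil1/\epsilon\rceil\le12(L+1)$, Lemma 1(c) gives $\Lambda_{\lceil1/\epsilon\rceil}\le36\Lambda_L$. It therefore suffices to bound $Q$ in terms of $\Lambda_L$.

A recommendation does not by itself reveal whether its group contains a raised arm. We make it do so by holding some arms at an intermediate value. For $h:[n]\to[L]$ and $A\subseteq[n]$, let

$$\mathcal F(h,A)=\{G^h\cap A:\ G\in\mathcal G,\ G^h\not\subseteq A\}.$$

We first show that

$$\max_{h,A}\rho(\mathcal F(h,A))\ge\Lambda_L/8.\tag{6}$$

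Let $h$ attain (3). Let $\mathcal F_2$ consist of the traces of size at least two, and let $W=\{j:\{j\}\in\mathcal G^h\}$. The singleton traces give a graph of degree $|W|$, so Lemma 1(a) yields $\Lambda_L\le\rho(\mathcal F_2)+|W|$. There are two cases.

- **Case $\rho(\mathcal F_2)\ge\Lambda_L/2$.** For each edge $\{S,S+j\}$ of $\Gamma(\mathcal F_2)$, fix a trace $F\in\mathcal F_2$ that contains $j$ and misses $S$, and fix an arm $j'\in F-j$. Choose $A$ uniformly at random, and keep the edge if $j\in A$ and $j'\notin A$.

  Each edge is kept with probability $1/4$. Evaluating the Rayleigh quotient at a nonnegative top eigenvector shows that, for some $A$, the kept graph has spectral radius at least $\rho(\mathcal F_2)/4$.

  Kept edges preserve $S\setminus A$. For each value of $S\setminus A$, the map $S\mapsto S\cap A$ embeds the corresponding part of the kept graph into $\Gamma(\mathcal F(h,A))$. This is because $F\cap A$ belongs to $\mathcal F(h,A)$, contains $j$, and misses $S\cap A$. Hence (6) holds.

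- **Case $|W|\ge\Lambda_L/2$.** For $j\in W$, fix a group $G_j$ with trace $\{j\}$, and let $r(j)$ be an arm of highest level in $G_j-j$. Then $h(r(j))<h(j)$.

  Choose $A'\subseteq[n]$ uniformly at random and set $A=\{j\in W\cap A':r(j)\notin A'\}$. For some choice, $|A|\ge|W|/4$. Define $h'(j)=h(r(j))$ for $j\in A$, and $h'=h$ elsewhere.

  Fix $j\in A$. Every arm of $G_j-j$ had level at most $h(r(j))$, and those in $A$ have been strictly lowered. Thus $G_j^{h'}$ contains $r(j)\notin A$ and meets $A$ exactly in $\{j\}$. So $\mathcal F(h',A)$ contains every singleton of $A$. Its graph contains the $|A|$-dimensional cube, whose spectral radius is $|A|\ge\Lambda_L/8$.

Now fix $(h,A)$ attaining the maximum in (6). For $S\subseteq A$, set

$$\mu_j=\tfrac14+2\epsilon\big(3(h(j)-1)+b_j\big),\qquad b_j=\begin{cases}2&j\in S\\1&j\notin A\\0&j\in A\setminus S,\end{cases}$$

and let $U_j$ rotate the reward qubit by $\arcsin\sqrt{\mu_j}$. All means lie in $[1/4,3/4]$, where this angle has derivative at most $2/\sqrt3$. Adding $j$ to $S$ changes $\mu_j$ by $4\epsilon$, so we may take $\beta=5\epsilon$ in Lemma 2.

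Distinct means differ by at least $2\epsilon$, so every ε-best arm is a best arm. If $G^h\not\subseteq A$, the best arms of $G$ lie in $A$ when $G^h$ meets $S$, and lie outside $A$ otherwise. A correct output therefore determines which members of $\mathcal F(h,A)$ meet $S$. Lemma 2 and (6) give $Q(\mathcal G,\epsilon)\ge\Lambda_L/(720\epsilon)$. □

## IV. Successive Sampling Algorithm

We first solve a threshold problem. Each arm $j$ has a fixed threshold $t_j$. For every $F\in\mathcal F$, we want either to find an arm of $F$ that tests positive, or to see all arms of $F$ test negative.

By (4), a test should have a small weight when its outcome is likely to be 0, and a larger weight when it may well be 1. The outcome probabilities are unknown, so we obtain the weights from $\Gamma(\mathcal F)$. Writing $\rho=\rho(\mathcal F)$, choose a positive Perron eigenvector on each connected component. This gives a positive function $\psi$ with

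$$\sum_{j\in\mathrm{Live}(S)}\frac{\psi(S+j)}{\psi(S)}+\sum_{j\in\mathrm{Ess}(S)}\frac{\psi(S-j)}{\psi(S)}\le\rho\qquad\text{for all }S.\tag{7}$$

---

**Algorithm 1** Successive Sampling

**Require:** Family $\mathcal F$, thresholds $(t_j)$, resolution $\eta>0$

1. Set $I=\lceil\log_2n\rceil$, $q_i=2^{i-I}$, and $A_0=[n]$.
2. Independently for each $j\in A_0$, with probability $q_0$, run the test $(j,t_j,\eta,1)$. Let $B_0$ be the set of arms that returned 1.
3. **for** $i=1,\dots,I$ **do**
   - Set $A_i=A_{i-1}\cap\mathrm{Live}(B_{i-1})$.
   - Independently for each $j\in A_i$, with probability $q_i$, run the test $(j,t_j,\eta,w_j)$ with $w_j=q_i^{-1/2}\,\psi(B_{i-1}+j)/\psi(B_{i-1})$.
   - Let $B_i$ be the set of arms that returned 1 in this epoch.
4. **return** all test outcomes.

---

The weights use only the positives of the *previous* epoch. Given the earlier history, that set has a product distribution, which permits a leave-one-out argument. The set of all positives found so far need not have this property.

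**Theorem 2.** (Upper bound for successive sampling) *Let $\mathcal F$ contain a nonempty set. When Algorithm 1 ends, each $F\in\mathcal F$ either contains an arm that returned 1, or consists of arms that each returned 0. For all means and thresholds, the expected cost is at most $13\rho(\mathcal F)/\eta$.*

*Proof.* If $F$ meets none of the sets $B_i$, then $F\subseteq\mathrm{Live}(B_i)$ for all $i$, and so $F\subseteq A_I$. Since $q_I=1$, every arm of $F$ is tested in the last epoch and returns 0.

We next bound the cost in units of $1/\eta$. Epoch 0 costs at most $2q_0n\le2$ in expectation.

Fix $i\ge1$ and condition on the history before epoch $i-1$, which fixes $A_{i-1}$. Let $\pi_j$ be the probability that a test of arm $j$ returns 1. Then $B=B_{i-1}$ contains each $j\in A_{i-1}$ independently with probability $x_j=q_{i-1}\pi_j$. Given $B$, the expected cost of epoch $i$ is

$$\sum_{j\in A_i}q_i\Big(w_j+\frac{\pi_j}{w_j}\Big)=\sqrt{q_i}\sum_{j\in A_i}\frac{\psi(B+j)}{\psi(B)}+2\sqrt{q_i}\sum_{j\in A_i}x_j\frac{\psi(B)}{\psi(B+j)}.\tag{8}$$

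The first sum on the right is at most $\rho$, by (7) and $A_i\subseteq\mathrm{Live}(B)$.

For the second sum, independence gives, for $j\in A_{i-1}\setminus S$,

$$x_j\,\mathbb P[B=S]=(1-x_j)\,\mathbb P[B=S+j]\le\mathbb P[B=S+j].\tag{9}$$

Its expectation therefore satisfies

$$\begin{aligned}\sum_S\ \sum_{j\in A_{i-1}\cap\mathrm{Live}(S)}x_j\,\mathbb P[B=S]\frac{\psi(S)}{\psi(S+j)}&\le\sum_{S'}\mathbb P[B=S']\sum_{j\in\mathrm{Ess}(S')}\frac{\psi(S'-j)}{\psi(S')}&&(10)\\&\le\rho,&&(11)\end{aligned}$$

where (10) uses (9) with $S'=S+j$, and (11) uses (7).

Epoch $i$ thus costs at most $3\sqrt{q_i}\,\rho$ in expectation. Since $\sum_i\sqrt{q_i}<3.5$ and $\rho\ge1$, the total is at most $13\rho$. □

**Corollary 1.** (Overlapping ORs) *Let $\mathcal F$ be any family of subsets of $[n]$ that contains a nonempty set. The bounded-error quantum query complexity of computing $\big(\bigvee_{j\in F}z_j\big)_{F\in\mathcal F}$ from $z\in\{0,1\}^n$ is $\Theta(\rho(\mathcal F))$, with universal constants.*

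*Proof.* The standard bit oracle is a bandit oracle with $\mu_j=z_j$, and a test with $t=0$ and $\eta=1$ returns $z_j$. The upper bound follows from Theorem 2 and Lemma 3. The lower bound is Lemma 2 with $\beta=2$. □

**Remark 1.** Given any closure operator on $[n]$, take $\mathcal F$ to be the complements of its closed sets. Then $\mathrm{Live}(S)$ is the complement of the closure of $S$. Corollary 1 thus determines the query complexity of computing the closure of a hidden set. Examples are the span of a hidden subset of known vectors, the convex hull of a hidden subset of known points, and the components of a hidden subgraph of any known graph.

## V. LUCB-Type Algorithm

Algorithm 2 keeps lower and upper bounds on every mean. By (5), these bounds hold with certainty. In each group, the trace consists of the arms with the highest upper bound, and Algorithm 1 processes all traces together.

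---

**Algorithm 2** LUCB-Type Refinement

**Require:** Groups $\mathcal G$, accuracy $\epsilon\le1/2$

1. Set $\mathrm{LCB}(j)=0$ and $\mathrm{UCB}(j)=1$ for all $j$, and set $\eta=1/2$.
2. **repeat:** halve $\eta$, then perform the following pass twice.
   - Set $h(j)=\mathrm{UCB}(j)/\eta$ and $t_j=\mathrm{UCB}(j)-2\eta$ for all $j$.
   - Run Algorithm 1 on $\mathcal G^h$ with thresholds $(t_j)$ and resolution $\eta$.
   - For each arm that returned a 1, set $\mathrm{LCB}(j)\leftarrow\max\{\mathrm{LCB}(j),t_j\}$.
   - For each arm that returned a 0, set $\mathrm{UCB}(j)\leftarrow t_j+\eta$.
3. **until** $2\eta\le\epsilon$.
4. **return** the bounds, and $\widehat j(G)\in\arg\max_{j\in G}\mathrm{LCB}(j)$ for each $G$.

---

**Theorem 3.** (Upper bound for LUCB) *For every $\mathcal G$ and every $\epsilon\le1/2$, there is a quantum algorithm with $O(\Lambda_{\lceil1/\epsilon\rceil}/\epsilon)$ queries that has the following property on every oracle. With probability at least $0.99$, it outputs bounds $\mathrm{LCB}(j)\le\mu_j\le\mathrm{UCB}(j)$ for all $j$, with*

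$$\mathrm{wid}(G):=\max_{j\in G}\mathrm{UCB}(j)-\max_{j\in G}\mathrm{LCB}(j)\le\epsilon\qquad\text{for all }G\in\mathcal G.\tag{12}$$

*In that event, every $\widehat j(G)$ is ε-best in $G$.*

*Proof.* By Lemma 3, it suffices to show that Algorithm 2 always has these properties and has expected cost $O(\Lambda_{\lceil1/\epsilon\rceil}/\epsilon)$.

The bounds remain valid by (5). An updated upper bound strictly exceeds $\mu_j\ge0$. Hence each $\mathrm{UCB}(j)$ is always a positive multiple of $\eta$, and $h$ maps into $[1/\eta]$.

Consider one pass and a group $G$ whose highest upper bound is $u$. The bounds only tighten, and Theorem 2 leaves two possibilities.

- Some arm of $G^h$ returns 1. Its lower bound becomes at least $u-2\eta$, so $\mathrm{wid}(G)\le2\eta$.
- Every arm of $G^h$ returns 0. Their upper bounds fall to $u-\eta$, and the other arms of $G$ were already at or below this value. So $\mathrm{wid}(G)$ decreases by at least $\eta$.

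Two passes therefore reduce a width of at most $4\eta$ to at most $2\eta$. The initial width is $1$ and the first passes use $\eta=1/4$, so (12) follows by induction.

A pass has expected cost at most $13\Lambda_{1/\eta}/\eta$, and the last value of $\eta$ exceeds $\epsilon/4$. With $L=\lceil1/\epsilon\rceil\ge2$, the total expected cost is at most

$$\sum_\eta\frac{26\Lambda_{1/\eta}}{\eta}\le\frac{208\Lambda_{4L}}{\epsilon}=O\Big(\frac{\Lambda_L}{\epsilon}\Big),$$

by Lemma 1(c). □

Theorems 1 and 3 together prove (1). A proposed answer can be checked more cheaply than it can be found, so higher confidence costs only an additive term. The check also yields exact identification, as studied in [1]. The proof is in Appendix C.

**Corollary 2.** (Fixed confidence) *Let $\delta\in(0,1/2)$.*

(a) *For $\epsilon\le1/2$, ε-best arms in all groups can be found with probability $1-\delta$, using an expected number of queries*

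$$O\Big(\epsilon^{-1}\big(\Lambda_{\lceil1/\epsilon\rceil}+\sqrt n\log\tfrac1\delta\big)\Big).$$

(b) *Suppose that the best arm of each group exceeds all its other arms by at least $\Delta\in(0,1/2]$. Without knowledge of $\Delta$, all best arms can be found with probability $1-\delta$, using an expected number of queries*

$$O\Big(\Delta^{-1}\big(\Lambda_{\lceil1/\Delta\rceil}+\sqrt n\log\tfrac{\log(4/\Delta)}\delta\big)\Big).$$

## VI. Application to Top-$k$ Ranking, Matroids, and Nested Groups

In [1], top-$k$ ranking is encoded by taking all sets of size $n-k+1$ as groups. These sets are the cocircuits of a uniform matroid, and we can evaluate $\Lambda_L$ for the cocircuits of any matroid.

Let $M$ be a matroid on $[n]$ with rank function $r$ and no loops or coloops. Starting from $E_0=\emptyset$, choose $E_i\supsetneq E_{i-1}$ to maximize $n_i/r_i$, where

$$n_i=|E_i\setminus E_{i-1}|,\qquad r_i=r(E_i)-r(E_{i-1}).$$

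Continue until $E_i=[n]$. This is the construction behind the principal partition [23]. By maximality, each $E_i$ is a flat and the ratios $n_i/r_i$ are nonincreasing. Let $\Phi=\sum_i\sqrt{n_ir_i}$.

**Corollary 3.** (Matroids) *If $\mathcal G$ is the family of cocircuits of $M$, then $\Phi/2\le\Lambda_L\le2\Phi$ for every $L$. Hence $Q(\mathcal G,\epsilon)=\Theta(\Phi/\epsilon)$ for $\epsilon\le1/24$.*

*Proof.* For the upper bound, fix $h$ and $S$. Order the arms by $h(j)+\frac12\mathbf 1\{j\in S\}$, breaking ties arbitrarily. Each arm of $\mathrm{Ess}(S)$ is then the highest arm of some cocircuit. A circuit never meets a cocircuit in exactly one element, so the lowest arm of a circuit cannot have this property. Thus $\mathrm{Ess}(S)$ is independent.

Apply Lemma 1(b) with $w_j=\sqrt{r_i/n_i}$ on $E_i\setminus E_{i-1}$. We have $\sum_jw_j=\Phi$. An independent set has at most $r(E_i)$ arms in $E_i$, and $1/w_j$ is nonincreasing in $i$. Hence

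$$\sum_{j\in\mathrm{Ess}(S)}1/w_j\le\sum_ir_i\sqrt{n_i/r_i}=\Phi.$$

For the lower bound, take $h$ constant, so that $\mathrm{Live}(S)$ is the complement of the span of $S$. Consider the minor $M_i=(M|E_i)/E_{i-1}$, and let $t=\lceil r_i/2\rceil$. By maximality of $n_i/r_i$, an independent $(t-1)$-set of $M_i$ spans at most $(t-1)n_i/r_i\le n_i/2$ elements.

The containment graph between the independent $(t-1)$-sets and $t$-sets of $M_i$ therefore has degrees at least $n_i/2$ on one side and $r_i/2$ on the other. Its spectral radius is at least $\sqrt{n_ir_i}/2$. A union of independent sets, one from each $M_i$, is independent in $M$. So $\Gamma(\mathcal G)$ contains the Cartesian product of these graphs, whose spectral radius is the sum of theirs. □

In particular:

- The groups that encode top-$k$ ranking, for $1\le k<n$, have complexity $\Theta(\sqrt{nk}/\epsilon)$.
- Disjoint groups have complexity $\Theta\big(\sum_G\sqrt{|G|}/\epsilon\big)$.
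- The minimal cuts of any bridgeless connected graph, whose best edges form a maximum spanning tree, have complexity $\Theta(\Phi/\epsilon)$ for that graph's matroid.

The number of levels plays no role for matroids. For nested groups, such as "best product under each price cap," it changes the exponent of $\epsilon$.

**Corollary 4.** (Nested groups) *If $\mathcal G=\{[i]:2\le i\le n\}$ and $\epsilon\le1/24$, then*

$$Q(\mathcal G,\epsilon)=\Theta\Big(\epsilon^{-1}\sqrt{n\min\{n,1/\epsilon\}}\Big).$$

*Proof.* Let $L=\lceil1/\epsilon\rceil$, and let $n_\ell$ be the number of arms at level $\ell$. The traces at one level are nested, so $\mathrm{Ess}(S)$ has at most one arm per level. Lemma 1(b) with $w_j=n_{h(j)}^{-1/2}$ gives

$$\rho(\mathcal G^h)\le2\sum_\ell\sqrt{n_\ell}\le2\sqrt{n\min\{n,L\}}.$$

Conversely, split the arms into $b=\min\{L,\lfloor n/2\rfloor\}$ consecutive blocks of nearly equal size, with increasing levels. Each block is a trace. The graph then contains a Cartesian product of $b$ stars, so $\Lambda_L\ge b\sqrt{\lfloor n/b\rfloor}\ge\sqrt{nb/2}$. □

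For $\epsilon\ge1/n$, nested groups thus cost $\Theta(\sqrt n\,\epsilon^{-3/2})$ queries, compared with $\Theta(\sqrt n\,\epsilon^{-1})$ for their largest group alone.

## VII. Conclusion

We have determined, up to universal constants, the worst-case quantum query complexity of finding ε-best arms for every overlapping group structure. The answer is a spectral radius, and the corresponding Perron vectors supply the weights of an optimal algorithm.

The characterization is at constant confidence and is worst-case over the means. We do not claim that the dependence on $\delta$ in Corollary 2 is optimal, or that its exact-identification bound is optimal for each instance. Our algorithms may also need exponential computation between queries.

## Appendix

### A. Proof of Lemma 2

Restrict $\Gamma(\mathcal F)$ to the subsets of $A$, which does not change $\rho=\rho(\mathcal F)$. Let $\psi$ be a nonnegative unit top eigenvector. Defer all measurements, and let $\Psi_S^t$ be the state after $t$ queries to $\mathcal U_S$. Define

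$$D_t=\sum_{S\sim S'}\psi(S)\psi(S')\,\big|\langle\Psi_S^t,\Psi_{S'}^t\rangle\big|,$$

where the sum is over ordered adjacent pairs. Then $D_0=\rho$. Adjacent sets have different answers, so their final states have overlap at most $2\sqrt2/3$. Hence $D_T\le(17/18)\rho$.

Let $\Pi_j$ project onto query index $j$. If $S$ and $S'$ differ in $j$, one query changes their inner product by at most $\beta\|\Pi_j\Psi_S\|\|\Pi_j\Psi_{S'}\|$, where $\Psi_S$ and $\Psi_{S'}$ are the states just before the query. Each $S$ has at most one neighbor in each direction $j$. Using $ab\le(a^2+b^2)/2$, one query changes $D_t$ by at most

$$\beta\sum_S\psi(S)^2\sum_j\|\Pi_j\Psi_S\|^2\le\beta.$$

Therefore $T\ge\rho/(18\beta)$. □

### B. Proof of Lemma 3

Inner products are conjugate-linear in the first argument. Primed and unprimed quantities refer to two oracles, with means $\mu'$ and $\mu$.

*1) The target state.* Let $a_v$ be the square root of the probability of reaching node $v$. Our goal is to prepare $\tau=\sum_{v\text{ leaf}}a_v|v\rangle$.

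For a test node $v=(j_v,t_v,\eta_v,w_v)$, let $x_v=(\mu_{j_v}-t_v)/\eta_v$. Define $d_0=\cos\alpha-1$ and $d_1=\sin\alpha$. At a coin toss, $a_va'_v$ equals the sum of the same products over the children of $v$. At a test node, it exceeds that sum by

$$a_va_v'\big(1-\cos(\alpha(x_v)-\alpha(x'_v))\big)=\tfrac12a_va_v'\sum_{b=0}^1\big(d_b(x_v)-d_b(x_v')\big)^2.$$

Telescoping over the tree gives

$$1-\langle\tau,\tau'\rangle=\tfrac12\big(K(\mu,\mu')+K(\mu',\mu)\big),\tag{13}$$

where, summing over test nodes $v$ and $b\in\{0,1\}$,

$$K(\mu,\mu')=\sum_{v,b}a_va'_v\,d_b(x_v)\big(d_b(x_v)-d_b(x'_v)\big).$$

*2) Factorization.* The derivative of $d_b$ is smooth and compactly supported, so it equals $\int g_b(\omega)e^{i\omega x}d\omega$ for an integrable $g_b$. Let $C_0=\max_b\|g_b\|_1$. Integrating the derivative along the segment from $x'$ to $x$ gives

$$d_b(x)-d_b(x')=(x-x')\langle\phi_b(x),\chi_b(x')\rangle.\tag{14}$$

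Here the vectors are the following functions of $(s,\omega)$ in $L^2([0,1]\times\mathbb R)$, taken to be zero where $g_b=0$:

$$\phi_b(x)=|g_b(\omega)|^{1/2}e^{-i\omega sx},\qquad\chi_b(x)=\frac{g_b(\omega)}{|g_b(\omega)|^{1/2}}e^{i\omega(1-s)x}.$$

Both have squared norm at most $C_0$.

Let $R=\mathcal U^\dagger(2P-I)\mathcal U$, acting as the identity on any further registers. It is a Hermitian unitary, a controlled application of it costs two queries, and $\langle j,0|R|j,0\rangle=2\mu_j-1$. Define

$$p=\sum_{v,b}\frac{a_vd_b(x_v)}{\sqrt{2|\eta_v|w_v}}\,|j_v,0\rangle|v,b\rangle\,\phi_b(x_v),$$

$$q=\sum_{v,b}\mathrm{sgn}(\eta_v)\,a_v\sqrt{\frac{w_v}{2|\eta_v|}}\,|j_v,0\rangle|v,b\rangle\,\chi_b(x_v).$$By (14), we have $\langle p,(R-R')q'\rangle=K(\mu,\mu')$. Since $d_0^2+d_1^2=2-2\cos\alpha\le2\sin^2\alpha$,

$$\|p\|^2+\|q\|^2\le C_0\sum_v\frac{a_v^2}{|\eta_v|}\Big(\frac{\sin^2\alpha(x_v)}{w_v}+w_v\Big)\le C_0C.\tag{15}$$

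The last step holds because the sum is exactly the expected cost.

*3) The catalyst.* Let $c=\frac12\big[(Rp+q)\oplus(p-Rq)\big]$, with $R$ acting on both summands. By (15), $\|c\|^2=\frac12(\|p\|^2+\|q\|^2)\le C_0C$. Expanding with $R^2=R'^2=I$ gives

$$\langle c,c'\rangle-\langle Rc,R'c'\rangle=\tfrac12\langle p,(R-R')q'\rangle+\tfrac12\langle q,(R'-R)p'\rangle=1-\langle\tau,\tau'\rangle,\tag{16}$$

where the last equality uses (13) and the fact that $K$ is real.

First restrict to a finite set of oracles. We may then replace $L^2$ by the finite-dimensional span of the vectors that occur. Let $\mathcal H$ be the space spanned by the leaves, let $\mathcal L$ be the space containing $c$, and fix a unit vector $\xi\in\mathcal H$. By (16), the families $\xi\oplus Rc$ and $\tau\oplus c$ have the same Gram matrix. Hence one unitary $V$ on $\mathcal H\oplus\mathcal L$, independent of the oracle, maps $\xi\oplus Rc$ to $\tau\oplus c$.

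*4) The circuit.* Work in $\mathcal H^{\oplus N}\oplus\mathcal L$, starting from $N^{-1/2}(\xi^{\oplus N}\oplus0)$. For $i=1,\dots,N$, apply $R$ on $\mathcal L$, and then apply $V$ on the direct sum of the $i$-th copy of $\mathcal H$ and $\mathcal L$.

This circuit maps $N^{-1/2}(\xi^{\oplus N}\oplus c)$ exactly to $N^{-1/2}(\tau^{\oplus N}\oplus c)$. The actual final state is therefore within $2\|c\|/\sqrt N$ of $N^{-1/2}(\tau^{\oplus N}\oplus0)$. Measure the leaf label and return that leaf's output, returning anything if the outcome lies in $\mathcal L$. For a suitable $N=O(C)$, the total variation error is at most $1/200$.

Finally, $N$ does not depend on the finite set of oracles. The set of all oracles is compact, the final state is $2N$-Lipschitz in the oracle, and $\tau$ is uniformly continuous in it. Choosing the finite set to be a sufficiently fine net gives error at most $1/100$ on every oracle. □

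### C. Proof of Corollary 2

*1) Checking bounds.* Given numbers $(a_j,b_j)_{j\in[n]}$ and $\eta>0$, run the tests $(j,b_j,\eta,n^{-1/2})$ and $(j,a_j,-\eta,n^{-1/2})$ for each arm. Stop and reject at the first outcome 1, and accept if there is none. The cost is at most $3\sqrt n/\eta$.

By (5) and its reversed form, this procedure accepts if $a_j\le\mu_j\le b_j$ for all $j$. It rejects unless $a_j-\eta<\mu_j<b_j+\eta$ for all $j$.

We make attempts $i=1,2,\dots$ and stop at the first acceptance. In attempt $i$, Lemma 3 and majority voting implement the check with error at most $\delta/(100i^2)$, using $O(\sqrt n\,\eta^{-1}\log(2i/\delta))$ queries. With probability at least $1-\delta$, no check errs.

*2) Part (a).* In each attempt, apply Theorem 3 with accuracy $\epsilon/3$, and discard the output if some width exceeds $\epsilon/3$. Otherwise check $a=\mathrm{LCB}$ and $b=\mathrm{UCB}$ with $\eta=\epsilon/3$. If the check accepts without error, then

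$$\max_{j\in G}\mu_j<\max_{j\in G}\mathrm{LCB}(j)+2\epsilon/3<\mu_{\widehat j(G)}+\epsilon.$$

Each attempt is accepted with probability at least $49/50$. Summing the costs and using Lemma 1(c) gives the stated expectation.

*3) Part (b).* In attempt $i$, apply Theorem 3 with accuracy $\eta=2^{-i}$. Let $y(G)=\mathrm{LCB}(\widehat j(G))$, and check

$$a_j=\mathrm{LCB}(j),\qquad b_j=\min\big\{y(G)-2\eta:\ j\in G,\ j\ne\widehat j(G)\big\},$$

with $b_j=1$ if the set is empty. If the check accepts without error, then every $j\in G$ other than $\widehat j(G)$ satisfies $\mu_j<y(G)-\eta<\mu_{\widehat j(G)}$. The output is therefore correct.

Let $i_0$ be the first index with $3\cdot2^{-i_0}\le\Delta$. Suppose that $i\ge i_0$ and that the algorithm of Theorem 3 succeeds. Then $\widehat j(G)$ is the best arm of $G$, and every other $j\in G$ has

$$\mu_j\le y(G)+\eta-\Delta\le y(G)-2\eta.$$

So each attempt $i\ge i_0$ is accepted with probability at least $49/50$.

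Attempt $i$ uses $O(T_i)$ queries, where $T_i=2^i\big(\Lambda_{2^i}+\sqrt n\log(2i/\delta)\big)$. Lemma 1(c) gives $2T_i\le T_{i+1}\le8T_i$. Since $8/50<1$, the expected total is $O(T_{i_0})$. The claim follows from $2^{i_0}<6/\Delta$ and Lemma 1(c). □
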